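# A term-by-term proof of consistency for clustering with hierarchical penalties and prior pairwise relationships

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Han, Zhang, Gao and Bu proved that their hierarchically penalized clustering objective has a local minimizer that recovers both the rough and the refined clusters and estimates their centers. Their theorem assumes independent sub-Gaussian errors, correct prior pairs, a concave penalty that is eventually constant, and clusters that are large and well separated relative to suitably chosen tuning parameters.

**Objectives:** This paper gives a short, self-contained proof of that theorem under the same assumptions.

**Results:** One inequality separates the two levels of the hierarchy. Lagrange's identity then writes each level as a sum of terms. On an event controlled by one union bound, the true-cluster sample means locally minimize every term separately. The argument also yields a finite-sample statement with a smaller lower bound on the tuning parameters.

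**Conclusions:** The theorem needs no projection step, Taylor expansion or dual certificate. As in the original, the conclusion concerns one local minimizer, and not the global minimizer or the output of an algorithm.

**Keywords:** Clustering, Hierarchy, Concave fusion, Oracle property, Lagrange's identity

## Introduction

Clustering by fusion gives each subject its own center and penalizes the differences between centers, so that subjects whose fitted centers coincide form a cluster. Convex clustering uses a norm as the penalty [1, 2]. Concave penalties such as SCAD [3] and MCP [4] are constant for large differences, and so do not pull distant clusters together. When two types of features describe a population at two resolutions, nested penalties produce nested clusters [5]. Han et al. [6] combined such penalties with prior pairwise relationships. Their main theorem establishes consistency of the estimated centers and of both clustering structures.

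The established route to results of this kind is that of Ke, Fan and Wu [7], Ma and Huang [8] and Ma et al. [9], and it remains in use [10]. A candidate point is first projected onto the subspace where the true clusters are fused. The projection is compared with the oracle estimator, which is the estimator that knows the clusters. The candidate is then compared with its projection by a Taylor expansion on a second, smaller neighborhood. In the last step, the linear term is rewritten as a sum over pairs and dominated by the slope of the penalty at zero. The proof in [6] is placed in a supplementary file that was not available to the present author, so comparisons here are with the arguments just cited. No lemma of [6] is used.

A second line of work concerns exact recovery for convex clustering. Zhu et al. [11] transform the problem for the whole centered sample into one about pairwise differences, subject to linear compatibility constraints. Panahi et al. [12] and Sun et al. [13] verify optimality by constructing subgradients for the pairs. Their requirement that the tuning parameter exceed each cluster's diameter divided by its size reappears in Lemma 1 below.

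The proof given here shares three ideas with these works: the oracle estimator, the passage to pairs, and the role of the slope at zero. Lagrange's identity is classical. The simplification comes from three further observations. First, applying the identity to the loss *inside each true cluster* gives an exact decomposition whose terms are all locally minimized at the same point. This replaces the projection, both comparisons and the expansion. Second, the penalty coupling the two levels can be replaced by a lower bound that is exact at the oracle estimator, so it is never differentiated. Third, prior pairs contribute zero to the penalty and need no separate analysis.

## Methodology

### Prior information

Let $\mathcal A=\{(j,m):1\le j<m\le n\}$. The prior information is a possibly empty subset $\mathcal A^{\mathrm P}\subseteq\mathcal A$ of pairs known to share a cluster. As in [6], it is correct: the two members of each prior pair belong to the same true refined cluster.

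For vectors $u_1,\dots,u_n$ and a nonempty set $S$ of subjects, write

$$u_{jm}=u_j-u_m,\qquad \bar u_S=\frac1{|S|}\sum_{i\in S}u_i .$$

All norms are Euclidean.

### Hierarchical penalties

Subject $i$ has features $X_i\in\mathbb R^q$ and $Z_i\in\mathbb R^p$, with centers $\beta_i\in\mathbb R^q$ and $\gamma_i\in\mathbb R^p$. The objective of [6] is

$$
\begin{aligned}
Q(\beta,\gamma)={}&\frac12\sum_{i=1}^n\left(\|X_i-\beta_i\|^2+\|Z_i-\gamma_i\|^2\right)\\
&+\sum_{(j,m)\in\mathcal A\setminus\mathcal A^{\mathrm P}}\left\{p\left(\left(\|\beta_{jm}\|^2+\|\gamma_{jm}\|^2\right)^{1/2};\lambda_1\right)+p\left(\|\beta_{jm}\|;\lambda_2\right)\right\},
\end{aligned}\tag{2.1}
$$

where $p(\cdot;\lambda)$ is a penalty function and $\lambda_1,\lambda_2>0$. A point $(\beta,\gamma)$ is *feasible* if $\beta_{jm}=0$ and $\gamma_{jm}=0$ for all $(j,m)\in\mathcal A^{\mathrm P}$.

Given an estimator $(\hat\beta,\hat\gamma)$, grouping subjects with equal $\hat\beta_i$ gives the rough clusters $\hat{\mathcal G}_1,\dots,\hat{\mathcal G}_{\hat K_1}$. Grouping subjects with equal $\hat\gamma_i$ gives the refined clusters $\hat{\mathcal T}_1,\dots,\hat{\mathcal T}_{\hat K_2}$.

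## Statistical properties

Let $\{\mathcal G_k^*\}_{k=1}^{K_1}$ and $\{\mathcal T_l^*\}_{l=1}^{K_2}$ be the true rough and refined partitions, each rough cluster being a union of refined ones. For $i\in\mathcal G_k^*\cap\mathcal T_l^*$, the model is

$$X_i=\xi_k^*+\epsilon_{1i},\qquad Z_i=\alpha_l^*+\epsilon_{2i}.$$

Define

$$b_n=\min_{k\ne k'}\|\xi_k^*-\xi_{k'}^*\|,\qquad d_n=\min_{l\ne l'}\|\alpha_l^*-\alpha_{l'}^*\|,\qquad T_{\min}=\min_l|\mathcal T_l^*|,$$

where an empty minimum is $+\infty$, and put

$$\phi_n=\left\{(q+p)\log n/T_{\min}\right\}^{1/2}.$$

The dimensions, partitions, centers and prior pairs may all vary with $n$. The notation $x_n\gg y_n$ means $y_n/x_n\to0$.

**Condition 1** The errors $\epsilon_i=(\epsilon_{1i}^{\mathrm T},\epsilon_{2i}^{\mathrm T})^{\mathrm T}$ are independent, centered and sub-Gaussian with a fixed variance proxy $\sigma_0^2>0$.

**Condition 2** On $[0,\infty)$, the function $p(\cdot;\lambda)$ is concave and non-decreasing, with $p(0;\lambda)=0$. For a fixed $a>0$, it is constant on $[a\lambda,\infty)$. Its derivative is continuous, is at most $\lambda$, and tends to $\lambda$ as $t\to0^+$.

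**Theorem 1** (Han et al. [6]) *Assume Conditions 1–2, correct prior pairs, and $T_{\min}\gg(q+p)\log n$. Fix any $\kappa>0$, and let*

$$\lambda_1<(a+\kappa)^{-1}d_n,\qquad \lambda_2<(a+\kappa)^{-1}b_n,\qquad \min\{\lambda_1,\lambda_2\}\gg\phi_n .$$

*Then $Q$ has a local minimizer $(\hat\beta,\hat\gamma)$ on the feasible set with the following properties as $n\to\infty$.*

(1) *The centers satisfy*

$$\max_k\max_{i\in\mathcal G_k^*}\|\hat\beta_i-\xi_k^*\|+\max_l\max_{i\in\mathcal T_l^*}\|\hat\gamma_i-\alpha_l^*\|=O_p(\phi_n).$$

(2) *With probability tending to one, $\hat K_1=K_1$, $\hat K_2=K_2$ and, after labeling, $\hat{\mathcal G}_k=\mathcal G_k^*$ and $\hat{\mathcal T}_l=\mathcal T_l^*$ for all $k$ and $l$.*

The proof examines the oracle estimator

$$\beta_i^{\mathrm o}=\bar X_{\mathcal G_k^*}\quad(i\in\mathcal G_k^*),\qquad \gamma_i^{\mathrm o}=\bar Z_{\mathcal T_l^*}\quad(i\in\mathcal T_l^*).$$

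With $\delta_n=\sqrt6\,\sigma_0\phi_n$, it establishes the following finite-sample statement at no extra cost.

**Proposition 1** *Assume Conditions 1–2, correct prior pairs, and*

$$q+p\le n,\qquad \min\{\lambda_1,\lambda_2\}>2\delta_nT_{\min}^{-1/2},\qquad b_n>a\lambda_2+2\delta_n,\qquad d_n>a\lambda_1+2\delta_n. \tag{3.1}$$

*With probability at least $1-6/n$, the oracle estimator is a strict local minimizer of $Q$ on the feasible set, it induces both true partitions, and each of its centers is within $\delta_n$ of the true center.*

The order of the lower bound on the tuning parameters in (3.1) is $\phi_nT_{\min}^{-1/2}$, compared with $\phi_n$ in Theorem 1. Under the stronger requirement of Theorem 1, the same decomposition says more for the usual penalties. The next result is not needed for Theorem 1.

**Proposition 2** *In addition to the assumptions of Theorem 1, suppose that $p(a\lambda;\lambda)\ge a\lambda^2/2$, as holds for MCP and SCAD with shape parameter $a$. For large $n$, with probability at least $1-6/n$, the oracle estimator is the unique minimizer of $Q$ among all feasible points such that*

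- *$\|\beta_{jm}\|\ge a\lambda_2$ whenever $j,m$ lie in different true rough clusters, and*
- *$\|\gamma_{jm}\|\ge a\lambda_1$ whenever $j,m$ lie in different true refined clusters.*

The proofs are in section "Supporting Information".

## Discussion

Theorem 1 is a single-level fact applied twice. Monotonicity of the penalty separates the levels, and nesting of the true partitions makes the separation exact at the oracle estimator. Within each level, the only optimization left is that of one thresholding problem per pair. The only probabilistic input is the Chernoff bound for a scalar sub-Gaussian variable.

The decomposition uses the squared Euclidean loss of the clustering model, so it does not replace the arguments of [7–9] for regression designs. It also requires correct prior pairs, since a wrong pair can make the oracle estimator infeasible. None of the results asserts that the oracle estimator minimizes $Q$ over the whole feasible set, or that the ADMM algorithm of [6] reaches it.

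## Supporting Information

### One level of clustering

For data $y_1,\dots,y_n$ in a Euclidean space, define

$$F(u;y,\lambda)=\frac12\sum_{i=1}^n\|y_i-u_i\|^2+\sum_{j<m}p(\|u_{jm}\|;\lambda).$$

**Lemma 1** *Assume Condition 2. Let $\mathcal P$ be a partition of the subjects, and put $u_i^{\mathrm o}=\bar y_S$ for $i\in S\in\mathcal P$. Suppose that*

(a) *$\|y_{jm}\|<|S|\lambda$ whenever $j,m$ lie in the same block $S$;*

(b) *$\|u^{\mathrm o}_{jm}\|>a\lambda$ whenever $j,m$ lie in different blocks.*

*Then $u^{\mathrm o}$ is a strict local minimizer of $F(\cdot\,;y,\lambda)$.*

*Proof.* Expanding squares gives Lagrange's identity,

$$\sum_{i\in S}\|v_i\|^2=|S|\,\|\bar v_S\|^2+\frac1{|S|}\sum_{j<m\text{ in }S}\|v_{jm}\|^2 .$$

Apply it to $v=y-u$ in each block:

$$
\begin{aligned}
F(u;y,\lambda)={}&\sum_{S\in\mathcal P}\frac{|S|}2\|\bar y_S-\bar u_S\|^2+\sum_{\substack{j<m\text{ in}\\ \text{different blocks}}}p(\|u_{jm}\|;\lambda)\\
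&+\sum_{S\in\mathcal P}\ \sum_{j<m\text{ in }S}\left\{\frac{\|y_{jm}-u_{jm}\|^2}{2|S|}+p(\|u_{jm}\|;\lambda)\right\}.
\end{aligned}\tag{S.1}
$$

Each of these finitely many terms is locally minimized at $u^{\mathrm o}$. The terms of the first sum vanish there. By (b), those of the second sum are constant near $u^{\mathrm o}$. For a term in braces, $u^{\mathrm o}_{jm}=0$. Concavity and $p(0;\lambda)=0$ give $p(t;\lambda)\ge t\,p'(t;\lambda)$. Hence, by the Cauchy–Schwarz inequality, when $\|u_{jm}\|=t>0$ the term exceeds its value at $u^{\mathrm o}$ by at least

$$p(t;\lambda)+\frac{t^2-2t\|y_{jm}\|}{2|S|}\ \ge\ t\left\{p'(t;\lambda)-\frac{\|y_{jm}\|}{|S|}\right\}. \tag{S.2}$$

This is positive for small $t$, by (a) and $p'(0^+;\lambda)=\lambda$.

Near $u^{\mathrm o}$, equality in every term forces $u$ to be constant on each block $S$ with mean $\bar y_S$, that is, $u=u^{\mathrm o}$. ∎

### Proof of Theorem 1 and Proposition 1

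Under the assumptions of Theorem 1, (3.1) holds for all large $n$. Indeed, $q+p\le T_{\min}\le n$ eventually, $b_n-a\lambda_2>\kappa\lambda_2$, $d_n-a\lambda_1>\kappa\lambda_1$, and both tuning parameters are $\gg\delta_n$. So assume (3.1).

**Step 1: The errors.** Let $S$ range over the singletons and the true rough and refined clusters, which are at most $3n$ sets in all. Each coordinate of $\bar\epsilon_S$ is sub-Gaussian with variance proxy $\sigma_0^2/|S|$. By the Chernoff bound, its absolute value exceeds $\sigma_0(6\log n/|S|)^{1/2}$ with probability at most $2n^{-3}$. There are at most $3n(q+p)\le3n^2$ such coordinates. Thus, on an event $E$ of probability at least $1-6/n$,

$$\|\bar\epsilon_S\|\le\delta_n\left(T_{\min}/|S|\right)^{1/2}\quad\text{for all these }S. \tag{S.3}$$

Work on $E$ in Steps 2 and 3.

**Step 2: Each level separately.** Let $(y,\mathcal P,\lambda)$ be either $(X,\{\mathcal G_k^*\},\lambda_2)$ or $(Z,\{\mathcal T_l^*\},\lambda_1)$. Every block has at least $T_{\min}$ members. By (S.3), each block mean is within $\delta_n$ of its true center, and each observation is within $\delta_nT_{\min}^{1/2}$ of its true center.

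By (3.1), two observations in the same block $S$ therefore satisfy

$$\|y_{jm}\|\le2\delta_nT_{\min}^{1/2}<|S|\lambda ,$$

and the means of different blocks are more than $a\lambda$ apart. These are (a) and (b) of Lemma 1. In particular, different blocks have different means, so the oracle estimator induces both true partitions.

**Step 3: The two levels together.** At a feasible point, the prior pairs have zero penalty, so the sum in (2.1) may be taken over all of $\mathcal A$. Monotonicity gives

$$p\left(\left(\|\beta_{jm}\|^2+\|\gamma_{jm}\|^2\right)^{1/2};\lambda_1\right)\ \ge\ p(\|\gamma_{jm}\|;\lambda_1).$$

At the oracle estimator this is an equality. Within a refined cluster both arguments are zero, by nesting. Between refined clusters both exceed $a\lambda_1$, by Step 2. The oracle estimator is also feasible, because each prior pair lies within a refined cluster.

Consequently, for every feasible $(\beta,\gamma)\ne(\beta^{\mathrm o},\gamma^{\mathrm o})$ close enough to the oracle estimator, Lemma 1 gives

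$$
Q(\beta,\gamma)\ \ge\ F(\beta;X,\lambda_2)+F(\gamma;Z,\lambda_1)\ >\ F(\beta^{\mathrm o};X,\lambda_2)+F(\gamma^{\mathrm o};Z,\lambda_1)\ =\ Q(\beta^{\mathrm o},\gamma^{\mathrm o}). \tag{S.4}
$$

This proves Proposition 1.

For Theorem 1, take $(\hat\beta,\hat\gamma)$ to be the oracle estimator on $E$. Off $E$, take any global minimizer, which exists because $Q$ is lower semicontinuous and coercive on the feasible subspace. On $E$, the sum in (1) is at most $2\sqrt6\,\sigma_0\phi_n$ and the equalities in (2) hold. Since $\Pr(E)\to1$, the theorem follows. ∎

### Proof of Proposition 2

Work on $E$, with $(y,\mathcal P,\lambda)$ as in Step 2. The stated set contains the oracle estimator, and the second sum in (S.1) is constant on it.

Concavity and monotonicity give $p(t;\lambda)\ge\frac\lambda2\min\{t,a\lambda\}$, and Step 2 gives $\|y_{jm}\|\le2\delta_n|S|^{1/2}$ within a block $S$. The left side of (S.2) is therefore at least

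$$t\left(\frac\lambda2-2\delta_n\right)\quad\text{if }0<t\le a\lambda,\qquad\qquad \frac{a\lambda^2}2-\frac{\|y_{jm}\|^2}{2|S|}\ge\frac{a\lambda^2}2-2\delta_n^2\quad\text{if }t>a\lambda .$$

Both bounds are positive for large $n$, since $\lambda\gg\delta_n$. Each term in braces in (S.1) thus has its unique global minimum at $u_{jm}=0$. Hence (S.4) holds at every other point of the stated set. ∎
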